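# Sharp Restricted Isometry Conditions for High-Dimensional Polynomial Chaos with Non-Gaussian Correlated Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse polynomial chaos can model many process variations from few simulations. Its standard guarantees rest on the restricted isometry property (RIP) of a sampled basis matrix. For correlated parameters, Cui and Zhang proposed a sampling condition that is quadratic in the sparsity $s$ and assumes tails that no Gaussian mixture has. We determine the correct condition. For any Gaussian mixture and any orthonormal basis of the $n$ polynomials of degree at most $p$, the restricted isometry constant from $m$ samples is at most of order
$$\sqrt{\frac{s\log(en/s)}{m}}+\frac{s\log^p(en/s)}{m}.$$
The constant depends only on $p$ and the smallest mixture weight. For the Cholesky basis we prove a matching lower bound. For a single Gaussian in $d$ variables, with $p\ge2$ and $s=d^{o(1)}$, we also find the leading constant: distortion $\kappa$ is reached at $m\sim s(2\log d)^p/\kappa$. The main tool is a new RIP bound for isotropic sub-Weibull rows with arbitrarily dependent entries.

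## I. Introduction

Fabrication variations in electronic and photonic circuits are often numerous, correlated and non-Gaussian. Cui and Zhang [1] model them by a Gaussian mixture and build an orthonormal polynomial basis by Cholesky factorization. They then compute a sparse expansion with CoSaMP [2]. Each sample costs one circuit simulation, so the central theoretical question is how many samples make the basis matrix a restricted isometry.

Theorem 2 of [1] states that
$$m\ge 2\log(2/\eta)\,s^2\sigma^2/\kappa^2 \tag{1}$$
samples give distortion $\kappa$ with probability $1-\eta$, provided that all products of two basis functions are $\sigma$-sub-Gaussian. This count is quadratic in $s$, and the assumption excludes Gaussian mixtures. More recent results allow heavier tails, but they lose either a power of $s$ or several logarithms (Section II-B).

**Contributions.** This paper removes these losses.

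- We prove that order $s\log(en/s)\log^{\nu-1}(en)$ isotropic rows suffice for the RIP whenever the $L_q$ norms of their marginals grow like $q^{\nu/2}$. This covers polynomial bases for all mixtures of log-concave densities.
- For Gaussian mixtures we obtain the count $\kappa^{-2}s\log(en/s)+\kappa^{-1}s\log^p(en/s)$, with no assumption on the means or covariances. For the basis of [1], we show that both terms are necessary for every $2\le s\le n$.
- For a single Gaussian and $s=d^{o(1)}$, we locate the exact threshold. We also show that selecting samples from a random pool cannot lower its order.

## II. Preliminary

### A. Polynomial Chaos with Correlated Parameters

Let $\xi\in\mathbb R^d$ have density $\rho$, let $p\ge1$, and put $n=\binom{d+p}{p}$. Let $\Psi=(\Psi_1,\dots,\Psi_n)$ be an orthonormal basis, in $L_2(\rho)$, of the polynomials of degree at most $p$.

The *Cholesky basis* of [1] is the Gram–Schmidt orthonormalization of the monomials in the graded lexicographic order $1\prec\xi_1\prec\dots\prec\xi_d\prec\xi_1^2\prec\xi_1\xi_2\prec\cdots$. A *Gaussian mixture* is a finite sum $\rho=\sum_iw_i\,\mathcal N(\mu_i,\Sigma_i)$ with $w_i>0$ and positive definite $\Sigma_i$.

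Let $\Phi\in\mathbb R^{m\times n}$ have independent rows $X_1,\dots,X_m$, each distributed as a vector $X$. Our main example is $X=\Psi(\xi)$. For $1\le s\le n$, let $T$ be the set of $s$-sparse unit vectors, and put
$$\delta_s=\sup_{c\in T}\Big|\frac1m\|\Phi c\|^2-1\Big|,\qquad L=\log\frac{en}{s}.$$
The RIP with distortion $\kappa$ means $\delta_s\le\kappa$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. Unnumbered constants may change from line to line and depend only on their subscripts.

### B. Existing Sampling Conditions

Condition (1) has two defects.

- For a Gaussian mixture, $\Psi_2^2$ is the square of a nonconstant affine function. It is therefore not sub-Gaussian.
- The proof in [1] omits a union bound over pairs of columns, so $\log(2/\eta)$ should be of order $\log(n/\eta)$. The correction is needed. Take $p=1$ and $\xi$ uniform on a cube. For fixed $m$ and $d\to\infty$, two columns become arbitrarily close, so $\liminf\delta_2\ge1$.

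We know of two routes that apply to Gaussian mixtures. The first treats the rows as sub-Weibull vectors [3], [4]. Proposition 5.1 of [3] gives $m\gtrsim\kappa^{-2}(sL)^p$.

The second truncates the basis at a level $B$, as in [5], and uses results for bounded systems. At fixed distortion these require order $B^2s\log^2(sB^2)\log n$ samples [6]. Here $B^2$ is of order $\log^pn$, so for $s=n^\theta$ with $0<\theta<1$ the count is $s\log^{p+3}n$. Burstein, Iosevich and Krause [7] recently reached order $sL\log s$ for flat orthogonal matrices. Even an extension of their bound with a factor $B^2$ would give $s\log^{p+2}n$. We show that the true order is $s\log^pn$.

For log-concave rows, a bound of order $sL^2$ up to an iterated logarithm is proved in [8]. The vector $\Psi(\xi)$ is not log-concave when $p\ge2$. Finally, basis pursuit can succeed with fewer heavy-tailed rows than the RIP requires [9], [10]. Our lower bounds concern the RIP itself.

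### C. Background: Probability Inequalities

We use the following published results.

**(F1)** Let $f$ be a polynomial of degree at most $p$, and let $q\ge2$. Then $\|f\|_q\le q^{p/2}\|f\|_2$ under a Gaussian measure [11]. Under a log-concave measure, $\|f\|_q\le(C_0q)^p\|f\|_2$ with an absolute $C_0\ge1$ [12].

**(F2)** If $g$ is standard Gaussian, $\Gamma$ is $C^1$ and integrable, and $q\ge2$, then $\|\Gamma(g)-\mathbb E\Gamma(g)\|_q\le2\sqrt q\,\big\|\,\|\nabla\Gamma(g)\|\,\big\|_q$ [13].

**(F3)** Suppose $\mathbb E|W|^k\le k!\,vb^{k-2}$ for all integers $k\ge2$. With probability at least $1-2e^{-x}$, the mean of $m$ independent copies of $W$ is within $C(\sqrt{vx/m}+bx/m)$ of $\mathbb EW$ [14].

**(F4)** Suppose $J$ vectors $v\in[-b,b]^m$ have pairwise distances at least $a$. For independent signs $\varepsilon_k$, we have $\mathbb E\max_v\sum_k\varepsilon_kv_k\ge c\min\{a\sqrt{\log J},\,a^2/b\}$ [15].

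We also use the symmetrization and contraction inequalities [15]. Every subset of the unit sphere of $\mathbb R^k$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^k$.

## III. A Moment Condition for the Basis Functions

We replace the assumption of [1] by the following one, with parameters $\nu\ge1$ and $0<w\le1$:
$$\mathbb EXX^T=I,\qquad \mathbb E|\langle X,c\rangle|^q\le w^{1-q/2}q^{\nu q/2}\quad\text{for all }\|c\|=1,\ q\ge4. \tag{2}$$
An isotropic vector with $\|\langle X,c\rangle\|_q\le\sigma q^{\nu/2}\|c\|$ and $\sigma\ge1$ satisfies (2) with $w=\sigma^{-4}$. Unlike the assumption of [1], condition (2) holds automatically for the densities of interest.

**Lemma 1 (Moments).** For a Gaussian mixture, $X=\Psi(\xi)$ satisfies (2) with $\nu=p$ and $w=\min_iw_i$. For a finite mixture of log-concave densities, it satisfies (2) with $\nu=2p$ and $w=C_0^{-4p}\min_iw_i$.

*Proof.* See Appendix A.

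## IV. How Many Samples Does the Sparse Solver Need?

For a failure probability $\eta\in(0,1)$, put
$$t=\log\frac{e}{w\eta},\qquad N=sL+t.$$

### A. Sufficient Conditions for RIP

**Theorem 1 (General rows).** Assume (2). For every $m\ge1$, with probability at least $1-\eta$,
$$\delta_s\le C_\nu\left[\sqrt{\frac N{wm}}+\frac{N(\log n+t)^{\nu-1}}{wm}\right].$$

**Theorem 2 (Gaussian mixtures).** Let $\rho$ be any Gaussian mixture, let $w=\min_iw_i$, and let $\Psi$ be any orthonormal basis. For every $m\ge1$, with probability at least $1-\eta$,
$$\delta_s\le C_p\left[\sqrt{\frac N{wm}}+\frac{N(L+t)^{p-1}}{wm}\right].$$
In particular, the RIP holds with distortion $\kappa$ and probability at least $1-\eta$ once
$$m\ge C_p\,\frac{s\log(en/s)+t}{w}\left[\frac1{\kappa^2}+\frac{(\log(en/s)+t)^{p-1}}{\kappa}\right]. \tag{3}$$

*Proof of Theorems 1 and 2.* See Appendix G.

*Remark.* Some factor $1/w$ is unavoidable. Take the Cholesky basis of $(1-w)\mathcal N(0,I)+w\mathcal N(Re_1,I)$, with $w\le1/4$ and $R\to\infty$. With probability $(1-w)^m$, no sample comes from the second component. In that case $\frac1m\sum_k\Psi_2(\xi_k)^2\to w/(1-w)\le1/3$.

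### B. Necessary Conditions for RIP

The constant in our lower bound involves the finite quantity
$$\chi=\min_i\frac1d\,\mathbb E\big[(\xi-\mu_i)^T\Sigma_i^{-1}(\xi-\mu_i)\big].$$
It equals $1$ for a single Gaussian. It stays bounded as $d$ grows if, for example, the covariances are comparable and the means are at Mahalanobis distance $O(\sqrt d)$.

**Theorem 3 (Exact order).** Let $\Psi$ be the Cholesky basis of a Gaussian mixture, and put $\Delta=\sqrt{sL/m}+sL^p/m$. For all $2\le s\le n$ and $m\ge1$,
$$c_{p,w,\chi}\,\Delta\le\mathbb E\delta_s\le C_{p,w}\,\Delta.$$
Moreover, $\delta_s\ge c_{p,w,\chi}\Delta$ with probability at least $c_{p,w,\chi}$.

*Proof.* See Appendix H.

Thus, for fixed $p$, $w$, $\chi$ and a small fixed $\eta$, condition (3) has the optimal order simultaneously in $s$, $n$ and $\kappa$. Taking $s\le\sqrt n$ shows that the exponent in Theorem 1 cannot be lowered for integer $\nu$.

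### C. The Exact Threshold

**Theorem 4 (Leading constant).** Fix $p\ge2$ and $\kappa>0$. Let $\Psi$ be the Cholesky basis of a single Gaussian with arbitrary mean and covariance. Let $d\to\infty$ with $\log s=o(\log d)$.

1. If $m\sim s(2\log d)^p/\kappa$, then $\delta_s\to\kappa$ in probability.
2. Draw a pool of $d^{O(1)}$ independent samples. With probability tending to one, every subset of the pool whose matrix has $\delta_s\le\kappa$ contains at least $(1-o(1))\,s(2\log d)^p/(1+\kappa)$ samples.

*Proof.* See Appendix I.

The second statement applies to every rule that picks samples from such a pool, including the D-, R- and E-optimal rules of [1].

### D. Error Bound for the Surrogate Model

Let $y_p=\langle c,\Psi\rangle$ be the orthogonal projection of a performance metric $y\in L_2(\rho)$. Write the simulation data as $\Phi c+\mathbf e$, so that $\mathbf e$ includes truncation and simulator errors. Let $c_s$ keep the $s$ largest entries of $c$.

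**Corollary 1 (Approximation error).** In the setting of Theorem 2, let $4s\le n$ and $m\ge C_pN(L+t)^{p-1}/w$. With probability at least $1-\eta$, for all $y$ and $\mathbf e$, the $k$th CoSaMP iterate $c^{(k)}$ satisfies
$$\|y-\langle c^{(k)},\Psi\rangle\|_2\le\|y-y_p\|_2+2^{-k}\|c\|+20\Big(\|c-c_s\|+\frac{\|c-c_s\|_{\ell_1}}{\sqrt s}+\frac{\|\mathbf e\|}{\sqrt m}\Big).$$

*Proof.* Theorem 2 gives $\delta_{4s}\le0.1$. Under this condition, the iteration bound of [2] for $\Phi/\sqrt m$ states that $\|c-c^{(k)}\|$ is at most the sum of the last two terms. Orthonormality and the triangle inequality finish the proof. ∎

## V. Controlling the Largest Samples

Assume (2), and put $Y=\sqrt w\,X$ and $Y_k=\sqrt w\,X_k$. For unit $c$ and $q\ge4$, Markov's inequality gives the second of the bounds
$$\mathbb E|\langle Y,c\rangle|^q\le wq^{\nu q/2},\qquad \mathbb P\big(|\langle Y,c\rangle|>e\,q^{\nu/2}\big)\le we^{-q}. \tag{4}$$
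Let $f_1^*(c)\ge\dots\ge f_m^*(c)$ be the numbers $|\langle Y_k,c\rangle|$ in decreasing order, and set
$$A_K=\sup_{c\in T}\sum_{k\le K}f_k^*(c)^2.$$

### A. Reduction to a Few Rows

We first separate bounded values from large ones, as is customary in covariance estimation [16].

**Lemma 2 (Reduction).** Let $0<\epsilon\le1/4$ and $u=4\log(e+m/N)$. There is a deterministic $K\in\{0,\dots,m\}$ such that, with probability at least $1-e^{-t}/2$,
$$\delta_s\le\frac{A_K}{(1-2\epsilon)wm}+C_{\nu,\epsilon}\left[\sqrt{\frac N{wm}}+\frac{Nu^{\nu-1}}{wm}\right].$$
If $\nu=1$, then $K=0$. If $K\ge1$, then $K\log^\nu(em/K)\le C_{\nu,\epsilon}Nu^{\nu-1}$.

*Proof.* See Appendix B.

### B. A Potential Function

To bound $A_K$, we add large rows to a running sum one at a time and follow a convex potential. Using one potential across all amplitude levels, and counting the possible histories, is an idea from the entropic descent of [7]. Potentials that combine entropic and Euclidean behavior appear in online learning [17]. The new ingredient is a one-step estimate that holds with high probability and does not pay for the largest entry of a row.

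Let $\phi(x)=\int_{-\infty}^x\log(1+e^\tau)\,d\tau$. For $z\in\mathbb R^n$, write $\hat z=(z,-z)\in\mathbb R^{2n}$. Given $M\ge sL$, define $D=M/\sqrt s$ and
$$F(z)=\min_{\theta\ge0}\Big\{M\theta+\sum_{j=1}^{2n}\phi(\hat z_j-\theta)\Big\}.$$
At the unique minimizer $\theta$, put
$$\pi_j=\phi'(\hat z_j-\theta),\qquad \omega_j=\phi''(\hat z_j-\theta),\qquad \psi_j(\tau)=\log\big(1+\omega_j(e^\tau-1)\big).$$
Let $G(z)=(\pi_j-\pi_{n+j})_{j\le n}$.

**Lemma 3 (Potential).** We have $0<\omega_j<1$ and $\sum_j\omega_j\le M$. For $c\in T$,
$$F(0)\le2D^2,\qquad\|G(z)\|^2\le2F(z),\qquad D\langle c,z\rangle\le F(z)+D^2/2. \tag{5}$$
Let $x\in\mathbb R^n$, $a\in\mathbb R$ and $\Lambda>0$. Suppose $v_j\ge0$ and $v_j\ge\min\{a\hat x_j,\hat x_j^2/\Lambda^2\}$ for all $j$. Then, with $\psi_j(0)/0$ read as $\omega_j$,
$$F(z+ax)\le F(z)+a\langle G(z),x\rangle+a^2\Big[\frac{M\Lambda^2}4+\frac12\sum_j\hat x_j^2\,\frac{\psi_j(v_j)}{v_j}\Big]. \tag{6}$$

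*Proof.* See Appendix C.

The next two lemmas show that a random row usually satisfies
$$F(z+aY)\le F(z)+a\langle G(z),Y\rangle+3a^2M\Lambda^2. \tag{7}$$

**Lemma 4 (General rows).** Let $\ell\ge4$, $M\ge\max\{sL,\ell\}$ and $\Lambda^2=C_1\ell^{\nu-1}$, where $C_1=8e^2\,19^\nu$. Fix $z$.

1. With probability at least $1-2e^{-\ell}$, (7) holds for all $a$ with $|a|\,\|Y\|_\infty\le\ell$.
2. If $\ell\ge\log n$, then with probability at least $1-3e^{-\ell}$, (7) holds for all real $a$.

*Proof.* See Appendix D.

**Lemma 5 (Gaussian mixtures).** In the setting of Theorem 2, let $\ell\ge4$, $M\ge sL+\ell^pn/\sqrt d$ and $\Lambda^2=C_2L^{p-1}$, where $C_2=C_2(p)$ is large enough. Fix $z$. With probability at least $1-e^{-\ell}$, (7) holds for all real $a$.

*Proof.* See Appendix E.

### C. From One Row to All Sparse Vectors

Put $\ell_0=8\log(em)+t+3$ and $k_i=2^{i+2}-3$. Note that $k_0=1$.

**Lemma 6 (Largest samples).** Let $\nu>1$, $1\le K\le m$, $\ell\ge\ell_0$, $M\ge sL$ and $\Lambda>0$, and let $i_0\ge0$ be an integer. Suppose that for each fixed $z$, with probability at least $1-3e^{-\ell}$, (7) holds for all $|a|\le2^{-i_0/2}\sqrt{M/s}/\Lambda$. Then, with probability at least $1-e^{-t}/3$,
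$$\sup_{c\in T}\sum_{k_{i_0}\le k\le K}f_k^*(c)^2\le CM\Lambda^2+C_\nu\Big(K\log^\nu\frac{em}K+t^\nu\Big).$$

*Proof.* See Appendix F.

## VI. Conclusion

For a Gaussian mixture with fixed $p$, $w$ and $\chi$, the Cholesky basis becomes a restricted isometry at $m\asymp\kappa^{-2}s\log(en/s)+\kappa^{-1}s\log^p(en/s)$ samples. The upper bound holds for every orthonormal basis, and a similar bound holds for all isotropic sub-Weibull rows.

We have not optimized the dependence on $p$, or the joint dependence on $w$ and $\eta$. General bounded systems, such as Walsh functions, do not satisfy (2) with dimension-free parameters and remain the subject of [6], [7]. We leave open the leading constant for mixtures with several components and for $s$ polynomial in $d$.

## Appendix A: Proof of Lemma 1

Let $f=\langle\Psi,c\rangle$ with $\|c\|=1$, and let $a_i$ be its $L_2$ norm under component $i$. Put $w_*=\min_iw_i$. Then $\sum_iw_ia_i^2=1$ and $a_i^2\le1/w_*$, so $\sum_iw_ia_i^q\le w_*^{1-q/2}$.

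Now apply (F1) to each component. In the log-concave case, use also $C_0^{pq}\le C_0^{4p(q/2-1)}$ for $q\ge4$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal N\subset T$ be a union of $\epsilon$-nets of the $\binom ns$ coordinate spheres, with $\log|\mathcal N|\le sL+s\log(3/\epsilon)$. The usual net bound for symmetric matrices gives
$$\delta_s\le\frac1{(1-2\epsilon)w}\max_{c\in\mathcal N}\Big|\frac1m\sum_k\langle Y_k,c\rangle^2-w\Big|. \tag{8}$$
Put $N'=(3+\log(3/\epsilon))N$, so that $N'\ge\log|\mathcal N|+t+2$. Fix $c\in\mathcal N$ and write $f=\langle Y,c\rangle$.

If $\nu=1$, then $\mathbb Ef^{2k}\le w(2k)^k$ for $k\ge2$. The claim follows from (F3) with $x=N'$ and a union bound.

Now let $\nu>1$. Put $\lambda=eu^{\nu/2}$ and split $f^2=W+(f^2-\lambda^2)_+$, where $W=\min\{f^2,\lambda^2\}$.

*The bounded part.* We have $W\le f^2$ and $W\le\lambda^{2-2/\nu}|f|^{2/\nu}$. Apply (4) with $q=4+2(k-2)/\nu\le2k$. For $k\ge2$ this gives
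$$\mathbb EW^k\le(e^2u^{\nu-1})^{k-2}\,w\,(2k)^{2\nu+k-2}\le k!\,C_\nu w\,(C_\nu u^{\nu-1})^{k-2}.$$
By (F3), except with probability $2e^{-N'}$, the empirical mean of $W$ is within $C_\nu(\sqrt{wN'/m}+u^{\nu-1}N'/m)$ of $\mathbb EW$. The bias satisfies
$$0\le w-\mathbb EW\le\lambda^2\,\mathbb E|f/\lambda|^u\le e^2u^\nu e^{-u}\le C_\nu e^{-u/4}\le C_\nu N/m.$$

*The large part.* Let $Z$ count the rows with $|\langle Y_k,c\rangle|>\lambda$. By (4),
$$\mathbb Ee^{uZ/2}\le\exp(me^{-u/2})\le e^N.$$
Hence $Z\le K:=\min\{m,\lfloor4N'/u\rfloor\}$, except with probability $e^{-N'}$. On this event the large parts sum to at most $A_K$.

The total failure probability is at most $3|\mathcal N|e^{-N'}\le e^{-t}/2$, and (8) gives the stated bound.

Finally, if $K\ge1$, then either $K=m$ or $K\ge N/u$. In both cases $\log(em/K)\le2u$. Therefore $K\log^\nu(em/K)\le2^{\nu+2}N'u^{\nu-1}$. ∎

## Appendix C: Proof of Lemma 3

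Since $\phi'(x)=\log(1+e^x)$ and $\phi''(x)=e^x/(1+e^x)$, we have
$$\phi''\le\min\{1,\phi'\},\qquad x_+^2/2\le\phi(x)\le e^x,\qquad(\phi')^2\le2\phi.$$
The last inequality follows by integrating $2\phi'\phi''\le2\phi'$ from $-\infty$. Optimality of $\theta$ gives $\sum_j\pi_j\le M$, and hence $\sum_j\omega_j\le M$.

Testing the minimum with $\theta=L$ gives $F(0)\le ML+2ne^{-L}\le2D^2$. Since $\theta\ge0$, we have $\|G(z)\|^2\le\sum_j\pi_j^2\le2F(z)$. For $c\in T$ we have $D\|c\|_{\ell_1}\le M$, so
$$D\langle c,z\rangle\le M\theta+\sum_{j\le n}D|c_j|(|z_j|-\theta)_+\le M\theta+\frac{D^2}2+\frac12\sum_{j\le n}(|z_j|-\theta)_+^2.$$
This proves (5).

For (6), put $h_j=\min\{a\hat x_j,\hat x_j^2/\Lambda^2\}$. Then
$$a\hat x_j-a^2\Lambda^2/4\le h_j\le a\hat x_j,\qquad |h_j|\le|a\hat x_j|.$$
Test the minimum defining $F(z+ax)$ with $\theta+a^2\Lambda^2/4$. Since $\phi$ is increasing,
$$F(z+ax)\le M\theta+\frac{a^2M\Lambda^2}4+\sum_j\phi(\hat z_j-\theta+h_j).$$
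A direct computation gives $\psi_j(\tau)=\phi'(\hat z_j-\theta+\tau)-\pi_j$. This function is convex and vanishes at zero, so $\psi_j(\tau)/\tau$ is nondecreasing. As $\max\{h_j,0\}\le v_j$,
$$\phi(\hat z_j-\theta+h_j)-\phi(\hat z_j-\theta)=\pi_jh_j+\int_0^{h_j}\psi_j(\tau)\,d\tau\le a\pi_j\hat x_j+\frac{a^2\hat x_j^2}2\,\frac{\psi_j(v_j)}{v_j}.$$
Summing over $j$ proves (6). ∎

## Appendix D: Proof of Lemma 4

Put $v_j=\min\{\hat Y_j^2/\Lambda^2,\ell\}$. Let $B_j$ be independent Bernoulli variables with means $\ell\omega_j/M$, independent of $Y$, and set $Z=\sum_jB_jv_j$. We compare the tail of $Z$ with its exponential moment. This is in the spirit of Latała's moment formula [18] and uses Hoffmann-Jørgensen's stopping argument [15].

*Step 1: the tail of $Z$.* Let $S=\{j:B_j=1\}$. Since $\mathbb E|S|\le\ell$,
$$\mathbb P(|S|>8\ell)\le e^{(e-1)\ell-8\ell}\le e^{-6\ell}.$$
Fix $S$ with $|S|\le8\ell$. It involves at most $8\ell$ coordinates of $Y$, each at most twice. So $\sum_{j\in S}\hat Y_j^2\le8\max_c\langle Y,c\rangle^2$, where $c$ ranges over a $1/2$-net of size at most $5^{8\ell}\le e^{13\ell}$.

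By (4) with $q=19\ell$, this sum exceeds $8e^2(19\ell)^\nu=\ell\Lambda^2$ with probability at most $e^{-6\ell}$. Thus $\mathbb P(Z>\ell)\le e^{-4\ell}$. By Markov's inequality, with probability at least $1-e^{-\ell}$ over $Y$,
$$\mathbb P_B(Z>\ell)\le e^{-3\ell}. \tag{9}$$

*Step 2: the exponential moment.* Fix $Y$ satisfying (9). Stop the partial sums of $Z$ when they first exceed $\ell$. The stopped sum is at most $2\ell$, and the remaining sum is conditionally stochastically dominated by $Z$. Hence, for $x\ge0$,
$$\mathbb P_B(Z>x+2\ell)\le e^{-3\ell}\,\mathbb P_B(Z>x).$$
It follows that $\mathbb P_B(Z>2k\ell)\le e^{-3k\ell}$, and so
$$\mathbb E_Be^Z\le\sum_{k\ge0}e^{2(k+1)\ell-3k\ell}\le e^{3\ell}.$$
On the other hand, concavity of the logarithm and $\ell/M\le1$ give
$$\log\mathbb E_Be^Z=\sum_j\log\Big(1+\frac\ell M\omega_j(e^{v_j}-1)\Big)\ge\frac\ell M\sum_j\psi_j(v_j).$$
Therefore
$$\sum_j\psi_j(v_j)\le3M. \tag{10}$$

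*Step 3: the capped coordinates.* By (4) with $q=3\ell$,
$$\mathbb E\big[\hat Y_j^2\,\mathbf 1\{\hat Y_j^2>\ell\Lambda^2\}\big]\le\ell\Lambda^2(3^\nu/C_1)^{3\ell/2}\le\Lambda^2e^{-2\ell}.$$
Hence, with probability at least $1-e^{-\ell}$,
$$\sum_j\omega_j\hat Y_j^2\,\mathbf 1\{\hat Y_j^2>\ell\Lambda^2\}\le e^{-\ell}M\Lambda^2. \tag{11}$$

*Step 4: conclusion.* If $|a|\,\|Y\|_\infty\le\ell$, the numbers $v_j$ may be used in (6). An uncapped coordinate contributes $\Lambda^2\psi_j(v_j)$ to the sum there. A capped coordinate contributes at most $\hat Y_j^2\omega_je^\ell$. By (10) and (11), the sum is at most $4M\Lambda^2$. This proves the first statement.

If $\ell\ge\log n$, then $\mathbb P(\|Y\|_\infty^2>\ell\Lambda^2)\le ne^{-19\ell}\le e^{-\ell}$. Outside this event no coordinate is capped, so the same $v_j$ may be used for every real $a$. ∎

## Appendix E: Proof of Lemma 5

Condition on the mixture component. Then $Y$ is a function of a standard Gaussian vector $g\in\mathbb R^d$. Each $\langle Y,c\rangle$ is a polynomial of degree at most $p$ with $L_2$ norm at most $\|c\|$.

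Put $v_j=\hat Y_j^2/\Lambda^2$ and $\Gamma=\sum_j\psi_j(v_j)$. By (6), it suffices to show that $\Gamma\le5M$ with probability at least $1-e^{-\ell}$.

*The mean.* For $v\ge0$ we have $\psi_j(v)\le\min\{v,\omega_j(e^v-1)\}$. Thus
$$\psi_j(v_j)\le\omega_j\big(e^{\min\{v_j,L\}}-1\big)+v_j\mathbf 1\{v_j>L\}.$$
Here $\min\{v_j,L\}\le L^{1-1/p}v_j^{1/p}=C_2^{-1/p}|\hat Y_j|^{2/p}$. By (F1), $|\hat Y_j|^{2/p}$ has a uniformly exponential tail. So $\mathbb Ee^{\min\{v_j,L\}}\le2$ for large $C_2$.

Again by (F1), for large $C_2$,
$$\mathbb E[v_j\mathbf 1\{v_j>L\}]\le L\,\mathbb E(v_j/L)^{2L}\le L(4^p/C_2)^{2L}\le e^{-L}.$$
Hence $\mathbb E\Gamma\le M+2ne^{-L}\le2M$.

*The fluctuation.* Let $H_\alpha$ be the normalized Hermite polynomials, and put $Q=\sum_{|\alpha|<p}H_\alpha(g)^2$. This sum has at most $np/d$ terms.

A unit directional derivative of $\langle Y,c\rangle$ has degree less than $p$ and $L_2$ norm at most $\sqrt p\,\|c\|$. By Cauchy–Schwarz, it is bounded pointwise by $\sqrt{pQ}\,\|c\|$. Since $0\le\psi_j'\le1$, the chain rule gives
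$$\|\nabla_g\Gamma\|\le4\Lambda^{-2}\|Y\|\sqrt{pQ}.$$
By (F1) and Minkowski's inequality,
$$\big\|\,\|Y\|^2\big\|_\ell\le n(2\ell)^p,\qquad\|Q\|_\ell\le\frac{np}d(2\ell)^{p-1}.$$
For $C_2\ge8p2^p$, (F2) and Cauchy–Schwarz now give $\|\Gamma-\mathbb E\Gamma\|_\ell\le\ell^pn/\sqrt d\le M$. Markov's inequality yields $\Gamma\le(2+e)M\le5M$ with probability at least $1-e^{-\ell}$. ∎

## Appendix F: Proof of Lemma 6

We may assume $k_{i_0}\le K$. Let $i_1$ be the largest index with $k_{i_1}\le K$. Divide the steps $k=1,\dots,2^{i_1+1}-1$ into blocks $J_i=\{2^i,\dots,2^{i+1}-1\}$. For $k\in J_i$ we have $2k-1\le k_i\le K$. Put
$$u_k=8\log\frac{em}k+\frac tk+3\le\ell,\qquad R^2=M\Lambda^2+\sum_{k\le K}u_k^\nu.$$
Since $\nu>1$, we have $\sum_{k\le K}u_k^\nu\le C_\nu(K\log^\nu(em/K)+t^\nu)$. It therefore suffices to bound the supremum in the lemma by $CR^2$.

*Step 1: histories.* Consider the nonnegative unit vectors $b=(b_k)$ that are constant on each block and vanish on $J_i$ for $i<i_0$. Their entries are at most $2^{-i_0/2}$. Let $\mathcal B$ be a $1/2$-net of this set, with $|\mathcal B|\le5^{i_1+1}\le(em)^3$.

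A *history before step $k$* consists of a vector $b\in\mathcal B$, distinct row indices $r_1,\dots,r_{k-1}$, and signs $\varepsilon_1,\dots,\varepsilon_{k-1}$. Its *state* is
$$z=\frac DR\sum_{l<k}b_l\varepsilon_lY_{r_l}.$$
We identify histories that differ by permutations within blocks, since they have the same state and use the same rows.

There are $\binom m{k-1}\le(em/k)^k$ choices for the set of rows and at most $2^k$ choices of signs. The assignment of rows to blocks is determined by the nested sets $\{r_l:l<2^i\}$. Choosing these from the largest to the smallest gives at most $2^{3k}$ possibilities. Since $em\le(em/k)^k$ and $16\le e^3$, there are at most $(em/k)^{7k}$ histories before step $k$.

*Step 2: few rows are bad.* Fix a history before step $k$. Call an unused row $Y_r$ *bad* if it violates (7) for some $a$ in the assumed range, or if
$$|\langle G(z),Y_r\rangle|>e\,u_k^{\nu/2}\|G(z)\|.$$
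Conditionally on the used rows, $z$ is fixed. The unused rows are then bad independently, each with probability at most $3e^{-\ell}+e^{-u_k}\le4e^{-u_k}$.

The probability that some history before step $k$ has $k$ or more bad rows is therefore at most
$$(em/k)^{7k}\binom mk(4e^{-u_k})^k\le e^{-t}(4e^{-3})^k.$$
The sum over $k$ is less than $e^{-t}/3$. From now on, assume that none of these events occurs.

*Step 3: a greedy history.* Fix $c\in T$. Define $\bar f_k=f_{k_i}^*(c)$ for $k\in J_i$ with $i\ge i_0$, and $\bar f_k=0$ for earlier $k$. Since $k_{i+1}-k_i=4|J_i|$,
$$\sum_{k_{i_0}\le k\le K}f_k^*(c)^2\le4\|\bar f\|^2. \tag{12}$$
Choose $b\in\mathcal B$ with $\langle b,\bar f\rangle\ge\|\bar f\|/2$.

Start from $z_0=0$. Before step $k$, there are $k-1$ used rows and at most $k-1$ bad rows. So among the $2k-1$ rows with the largest values of $|\langle Y_r,c\rangle|$, some row $r_k$ is neither used nor bad. It satisfies $|\langle Y_{r_k},c\rangle|\ge\bar f_k$. Let $\varepsilon_k$ be the sign of $\langle Y_{r_k},c\rangle$, and put
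$$z_k=z_{k-1}+\frac DRb_k\varepsilon_kY_{r_k}.$$
This step lies in the assumed range, because $D/R\le\sqrt{M/s}/\Lambda$. By (7) and (5),
$$F(z_k)\le F(z_{k-1})+\frac{eD}R\,b_ku_k^{\nu/2}\sqrt{2F(z_{k-1})}+3b_k^2D^2.$$
Let $F^*=\max_kF(z_k)$. Summing and using Cauchy–Schwarz, we get
$$F^*\le5D^2+eD\sqrt{2F^*}\le(5+e^2)D^2+F^*/2.$$
Thus $F^*\le25D^2$. Apply the last inequality of (5) to the final state $z$:
$$\frac{D^2}R\cdot\frac{\|\bar f\|}2\le D\langle c,z\rangle\le26D^2.$$
Hence $\|\bar f\|\le52R$, and (12) completes the proof. ∎

## Appendix G: Proof of Theorems 1 and 2

Take $K$ and $u$ from Lemma 2 with $\epsilon=1/4$. If $\nu=1$, that lemma already gives both theorems, so let $\nu>1$. Put
$$x=wm/N,\qquad\tau=\log(e+x),\qquad t'=\log n+t.$$
Since $\log n\le sL\le n$ and $\log(1/w)\le t$, we have
$$t'\le N,\qquad u\le4(\tau+t),\qquad\ell_0\le C(\tau+t').$$
We also use the elementary bound
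$$\tau^\nu/x\le C_\nu(x^{-1/2}+x^{-1}). \tag{13}$$

*Theorem 1.* Apply Lemma 4(2) with $\ell=\ell_0+\log n$ and $M=sL+\ell$. If $K\ge1$, apply Lemma 6 with $i_0=0$; otherwise $A_K=0$. Except with probability $e^{-t}/3$,
$$A_K+Nu^{\nu-1}\le C_\nu(N+\tau)(t'+\tau)^{\nu-1}\le C_\nu N\big(t'^{\,\nu-1}+\tau^\nu\big).$$
The last step follows by considering $\tau\le t'$ and $\tau>t'$ separately. Substitute this into Lemma 2 and use (13). The total failure probability is less than $e^{-t}\le\eta$.

*Theorem 2.* Recall that $n\le(d+1)^p$. If $L+t+\tau\ge\frac14\log d$, then $t'\le C_p(L+t+\tau)$. The claim then follows from Lemma 1, Theorem 1 and (13).

Otherwise $n\le sd^{1/4}$ and $\ell_0\le C_p\log d$. Hence
$$M:=sL+\ell_0^pn/\sqrt d\le C_psL.$$
Lemmas 5 and 6, with $\ell=\ell_0$ and $i_0=0$, give
$$A_K+Nu^{p-1}\le C_pN\big((L+t)^{p-1}+\tau^{p-1}\big)$$
except with probability $e^{-t}/3$. Lemma 2 and (13) finish the proof. ∎

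## Appendix H: Proof of Theorem 3

In this appendix, $c$ and $C$ may depend on $p$, $w$ and $\chi$.

Theorem 2 gives $\delta_s\le C_{p,w}\Delta(1+\log(1/\eta))^p$ with probability at least $1-\eta$. Integration yields $\mathbb E\delta_s^2\le C_{p,w}\Delta^2$. This proves the upper bound. By the Paley–Zygmund inequality, it also reduces the last assertion to the lower bound on $\mathbb E\delta_s$.

*Step 1: reduction to one row.* Let $\|x\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $x$ in absolute value. The constant $\delta_s$ is a seminorm of $\frac1m\sum_k(X_kX_k^T-I)$. Apply Jensen's inequality to all rows but the first. Since $\mathbb E\|X\|_{(s)}^2\ge s\ge2$,
$$\mathbb E\delta_s\ge\frac{\mathbb E\|X\|_{(s)}^2-1}m\ge\frac{\mathbb E\|X\|_{(s)}^2}{2m}. \tag{14}$$

*Step 2: leading coefficients.* Let component $1$ attain the minimum defining $\chi$. Write $\Sigma_1=AA^T$ with $A$ lower triangular, and put $\zeta=A^{-1}(\xi-\mu_1)$. The set $S=\{j:\mathbb E\zeta_j^2\le2\chi\}$ has at least $d/2$ elements.

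The order $\prec$ is compatible with multiplication. So $\zeta^\alpha$ is a nonzero multiple of $\xi^\alpha$ plus earlier monomials. Indexing the basis by exponents, we obtain
$$\Psi_\alpha=b_\alpha\zeta^\alpha+\sum_{\beta\prec\alpha}b_{\alpha\beta}\zeta^\beta,\qquad\Psi_\alpha\perp\zeta^\beta\quad(\beta\prec\alpha). \tag{15}$$
Taking the inner product with $\Psi_\alpha$ gives $1\le|b_\alpha|\,\|\zeta^\alpha\|_2$.

Let $\mathcal I$ be the set of $\alpha\in\{0,1\}^d$ with $|\alpha|=p$ and support in $S$. Applying (F1) in each component gives $\|\zeta_j\|_{2p}^2\le4p\chi/w$ for $j\in S$. By Hölder's inequality,
$$b_\alpha^2\ge\Big(\frac w{4p\chi}\Big)^p\qquad(\alpha\in\mathcal I).$$

*Step 3: the term $sL^p/m$.* Under component $1$, the vector $\zeta=g$ is standard Gaussian. Regard $\Psi$ as a function of $\zeta$, and let $\varepsilon\circ g$ denote $g$ with independent random signs applied to its coordinates.

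If $\alpha\in\mathcal I$, $|\beta|\le p$ and $\beta\equiv\alpha\pmod2$, then $\beta=\alpha$. Hence (15) gives
$$\mathbb E_\varepsilon\big[\varepsilon^\alpha\Psi_\alpha(\varepsilon\circ g)\big]=b_\alpha g^\alpha.$$
The norm $\|\cdot\|_{(s)}$ is invariant under changes of sign, and component $1$ has weight at least $w$. Jensen's inequality therefore yields
$$\mathbb E\|X\|_{(s)}^2\ge c\,\mathbb E\big\|(g^\alpha)_{\alpha\in\mathcal I}\big\|_{(s)}^2.$$

Let $h=\lceil s^{1/p}\rceil$ and $k=\lfloor d/(2ph)\rfloor$. Since $n\le(2d)^p$, we have $d/(2ph)\ge e^{(L-1)/p}/(8p)$. So $\log k\ge L/(2p)$ whenever $L\ge C_p$.

In that case, choose $p$ groups of $h$ blocks inside $S$, all blocks being disjoint and of size $k$. In each block, select the coordinate maximizing $|g_j|$. Multiplying one selected coordinate from each group produces $h^p\ge s$ distinct monomials in $\mathcal I$. Each has expected square $(\mathbb E\max_{j\le k}g_j^2)^p\ge cL^p$. Thus $\mathbb E\|X\|_{(s)}^2\ge csL^p$.

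When $L<C_p$, the same bound follows from $\mathbb E\|X\|_{(s)}^2\ge s$. By (14), $\mathbb E\delta_s\ge csL^p/m$ in all cases.

*Step 4: the term $\sqrt{sL/m}$.* By Step 3, we may assume $m\ge CsL$ with $C$ large.

Consider the vectors that vanish in the first coordinate and have exactly $s-1$ nonzero entries, each equal to $\pm(s-1)^{-1/2}$. The standard greedy packing in Hamming distance gives a subset $\mathcal U$ with $\log|\mathcal U|\asymp sL$ and pairwise Euclidean distances at least an absolute constant $\gamma>0$.

Since $\Psi_1=1$, comparing the two vectors $(e_1\pm v)/\sqrt2\in T$ gives
$$\delta_s\ge\max_{v\in\mathcal U}\Big|\frac1m\sum_k\langle X_k,v\rangle\Big|.$$
These summands are centered. Let $[\,\cdot\,]_b$ denote clipping to $[-b,b]$. Symmetrization and contraction give
$$2m\,\mathbb E\delta_s\ge\mathbb E\max_{v\in\mathcal U}\sum_k\varepsilon_k\big[\langle X_k,v\rangle\big]_b.$$
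By Lemma 1, $\mathbb E\langle X,v\rangle^4\le16^p/w$. We can therefore choose $b=b(p,w)$ so that clipping changes each $\langle X,v\rangle$ by at most $\gamma/4$ in $L_2$. The clipped functions are then $\gamma/2$-separated in $L_2$.

Apply Hoeffding's inequality and a union bound over pairs. With probability at least $1/2$, the sampled clipped vectors have pairwise distances at least $\gamma\sqrt m/4$. Now (F4) gives
$$2m\,\mathbb E\delta_s\ge c\min\{\sqrt{msL},m\}=c\sqrt{msL}.\qquad∎$$

## Appendix I: Proof of Theorem 4

By (15), the basis consists, up to signs, of the normalized Hermite polynomials $H_\alpha(g)$ in a standard Gaussian vector $g$. Here $w=1$ and $Y=X$. Also $L\sim\log n\sim p\log d$. Put $m_*=s(2\log d)^p$, and fix $0<\epsilon\le1/4$.

*Lower bounds.* The number of $j$ with $g_j^2\ge(2-\epsilon)\log d$ is binomial with mean $d^{\epsilon/2-o(1)}$. For large $d$, it is at least $d^{\epsilon/4}$, except with probability $\exp(-d^{\epsilon/4})$. Products of $p$ distinct such coordinates supply at least $s$ entries of $X$. On this event,
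$$\|X\|_{(s)}^2\ge(1-\epsilon/2)^pm_*.$$
With probability tending to one, this holds for all rows in the pool. Any $m$ of them then have $1+\delta_s\ge(1-\epsilon/2)^pm_*/m$. Since $\epsilon$ is arbitrary, the second statement follows.

For the first statement, choose $c\in T$, depending only on $X_1$, with $\langle X_1,c\rangle=\|X_1\|_{(s)}$. Conditionally on $X_1$, Chebyshev's inequality and (4) give $\frac1m\sum_{k\ge2}\langle X_k,c\rangle^2\to1$ in probability. Thus $\delta_s\ge(1-\epsilon/2)^p\kappa-\epsilon$ with probability tending to one.

*Upper bound.* Fix $\eta$ and apply Lemma 2. We have $N/m=O(L^{1-p})$ and $u=O(\log L)$. Since $p\ge2$, the bracket in that lemma tends to zero. Hence, with probability at least $1-e^{-t}/2$,
$$\delta_s\le\frac{A_K}{(1-2\epsilon)m}+o(1). \tag{16}$$
Moreover, $K\ge1$ for large $d$, and $K\log^p(em/K)=o(m)$.

Take $\ell=\epsilon L$, $M=sL$ and $\Lambda^2=C_1\ell^{p-1}$. Since $\log m=o(L)$, we have $\ell\ge\ell_0$ for large $d$. By (4), $\|Y\|_\infty\le e(3L)^{p/2}$, except with probability $ne^{-3L}\le e^{-\ell}$. On this event,
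$$|a|\le2^{-i_0/2}\sqrt{M/s}/\Lambda\quad\Longrightarrow\quad|a|\,\|Y\|_\infty\le2^{-i_0/2}C_{p,\epsilon}L.$$
The right side is at most $\ell$ for a suitable constant $i_0=i_0(p,\epsilon)$. So Lemma 4(1) verifies the hypothesis of Lemma 6. With $k'=k_{i_0}$ and probability at least $1-e^{-t}/3$,
$$\sup_{c\in T}\sum_{k'\le k\le K}f_k^*(c)^2\le\big(C_p\epsilon^{p-1}+o(1)\big)m_*. \tag{17}$$

It remains to bound the $k'$ largest values. Let $g_k$ be the Gaussian vector of sample $k$. A chi-square variable with $k'$ degrees of freedom exceeds $(2+\epsilon)\log d$ with probability $d^{-1-\epsilon/2+o(1)}$. There are at most $dm^{k'}=d^{1+o(1)}$ choices of a coordinate $j$ and a set $I$ of $k'$ samples. With probability tending to one, all these choices satisfy
$$\sum_{k\in I}g_{kj}^2\le(2+\epsilon)\log d.$$
For $a\le p$, the univariate polynomial $H_a^2$ is even and has leading coefficient at most one. So $H_a(x)^2\le(x^2+C_p)^a$. For every $\alpha\ne0$,
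$$\sum_{k\in I}H_\alpha(g_k)^2\le\prod_j\Big(\sum_{k\in I}(g_{kj}^2+C_p)\Big)^{\alpha_j}\le\big((2+\epsilon)\log d+k'C_p\big)^p.$$
The final bound also holds for $\alpha=0$. Each $c\in T$ involves at most $s$ columns, so Cauchy–Schwarz gives
$$A_{k'}\le\big((1+\epsilon/2)^p+o(1)\big)m_*. \tag{18}$$

Combining (16)–(18), with probability at least $1-\eta-o(1)$,
$$\delta_s\le\frac{(1+\epsilon/2)^p+C_p\epsilon^{p-1}}{1-2\epsilon}\,\kappa+o(1).$$
Since $\epsilon$ and $\eta$ are arbitrary, $\delta_s\to\kappa$ in probability. ∎
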